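# A Short Proof of the Efficiency Loss Bound for Cournot Network Resource Allocation With Affine Marginal Costs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Johari and Tsitsiklis studied a mechanism in which users choose rates along the paths of a network and each link is priced at marginal cost. For concave, nonnegative, nondecreasing, continuously differentiable utilities and affine marginal costs, they proved that every pure Nash equilibrium attains at least 2/3 of the maximal aggregate surplus, and that this constant is tight. We give a short, self-contained proof. Each user considers one deviation, a small step toward two thirds of its efficient allocation, and the resulting inequalities add up to the theorem. There is no reduction to linear utilities, no auxiliary game, and no worst case optimization problem. The utilities need only be concave and nonnegative at zero.

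*Index Terms*—Congestion pricing, Cournot games, price of anarchy, variational inequalities.

## I. INTRODUCTION

This paper concerns the *efficiency loss* that arises when the users of a priced network anticipate their own effect on the prices. In the mechanism of Johari and Tsitsiklis [1], each user selects a rate on each of its paths, and each link charges its marginal cost per unit of rate. An allocation is judged by its *aggregate surplus*, the total utility of the users minus the total cost of the links. The main theorem of [1] applies to concave, nonnegative utilities (also assumed nondecreasing and continuously differentiable) and affine marginal costs. It states that a Nash equilibrium loses at most 1/3 of the maximal surplus in any network [1, Th. 7], and that this is tight already for one link [1, Th. 3].

The original proof identifies the worst game. For one link, it reduces to linear utilities, minimizes the equilibrium surplus for a fixed total rate, lets the number of users grow, and then minimizes over the total rate and the price function. For networks, it passes to a second game, in which users buy rate link by link and solve a max-flow problem. That game is linearized in turn, so that it splits into single-link games. Later work on the supplier-side version of the 2/3 bound, by Tsitsiklis and Xu [2] and by Pang *et al.* [3], keeps the reduction to the linear case. Closest to our setting, Harks and Miller [4] use variational inequalities to obtain a general efficiency bound for resource allocation games. Their bound depends on the class of cost functions and on the cost sharing method, and they go on to evaluate it for marginal cost pricing, among other methods.

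We prove the network theorem directly, by testing the equilibrium condition once, at *two thirds of an efficient allocation*. Scaling an allocation by 2/3 retains at least 2/3 of its utility, but only 4/9 of the quadratic part of its cost. This saving pays exactly for the error caused by price anticipation. No error term remains to be compared with the surplus, and no ratio remains to be optimized. The entire proof of the bound consists of Lemma 1 and the proof of Theorem 3.

The ingredients have precedents. Correa, Schulz, and Stier-Moses [5] combined a variational inequality with the estimate $x(z-x)\le z^2/4$ to reprove the 4/3 bound of Roughgarden and Tardos [6] for routing with affine latencies. They later treated proportional allocation in a similar way [7]. The pseudo-approximation results in [5] also use a scaled optimum, in order to compare an equilibrium with the optimum of an instance with larger demand. Harks and von Falkenhausen [8] apply the same quadratic estimate to price shocks in multimarket Cournot games. Jiang, Nie, and Skoulakis [9] give short efficiency proofs for identical storage operators facing affine prices; they test a variational inequality both at the optimum and at zero, and combine the results into a square. Our contribution is the observation that, in the game of [1], a single test at a scaled optimum gives the sharp constant, for heterogeneous users and any network. We are not aware of an earlier proof of the theorem along these lines.

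The paper is organized as follows. Section II proves one inequality about a single link and recalls the example showing tightness. Section III proves the theorem for general networks, which include a single link as a special case. Section IV concludes.

## II. A SINGLE LINK

In this section, $N$ users share one link. User $n$ has utility function $U_n$, and the link has cost function $C$ and price function $p=C'$. We work under the following assumptions.

*Assumption 1:* Each function $U_n:[0,\infty)\to\mathbb{R}$ is concave, with $U_n(0)\ge 0$.

*Assumption 2:* There are constants $a>0$ and $b\ge 0$ such that

$$p(f)=af+b,\qquad C(f)=\tfrac12 af^2+bf .$$

Unlike [1], we do not require the utilities to be monotone or differentiable.

Each user $n$ chooses a rate $x_n\ge0$. With $f=\sum_n x_n$, the payoff to user $n$ is $U_n(x_n)-x_np(f)$, and the aggregate surplus is $\sum_nU_n(x_n)-C(f)$. The vector $\boldsymbol{x}$ is a *Nash equilibrium* if no user can obtain a higher payoff by changing only its own rate. As in [1], all equilibria are in pure strategies.

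If user $n$ alone changes its rate by $h$, its payment changes by

$$(x_n+h)\,p(f+h)-x_n\,p(f)=\bigl(p(f)+ax_n\bigr)h+ah^2. \tag{1}$$

The next lemma bounds the sum of the first-order terms in (1) when each user heads toward two thirds of some other rate $\overline{x}_n$.

*Lemma 1:* Suppose that Assumption 2 holds. For any rate vectors $\boldsymbol{x},\overline{\boldsymbol{x}}\ge0$, with totals $f$ and $\overline{f}$,

$$\sum_n\bigl(p(f)+ax_n\bigr)\left(\tfrac23\overline{x}_n-x_n\right)\le\tfrac23C(\overline{f})-C(f). \tag{2}$$

*Proof:* Since $C$ is convex with derivative $p$,

$$p(f)\left(\tfrac23\overline{f}-f\right)\le C\left(\tfrac23\overline{f}\right)-C(f). \tag{3}$$

Since $(x_n-\overline{x}_n/3)^2\ge0$ and the rates $\overline{x}_n$ are nonnegative,

$$a\sum_nx_n\left(\tfrac23\overline{x}_n-x_n\right)\le\frac a9\sum_n\overline{x}_n^{\,2}\le\frac a9\,\overline{f}^{\,2}. \tag{4}$$

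Add (3) and (4), and note that $C(\tfrac23\overline{f})+\tfrac a9\overline{f}^{\,2}=\tfrac a3\overline{f}^{\,2}+\tfrac23b\overline{f}=\tfrac23C(\overline{f})$. $\square$

This computation also explains the constant. With a scale factor $\theta>0$ in place of $2/3$, the last step would require $\tfrac12\theta^2+\tfrac14\theta^2\le\tfrac12\theta$, that is, $\theta\le2/3$.

Tightness is shown by the example of [1], which we rescale and verify for completeness.

*Proposition 2:* Suppose that Assumption 2 holds. For every $\delta>0$, there are a number of users $N$ and increasing linear utilities for which the maximal aggregate surplus is positive, and some Nash equilibrium attains at most a fraction $2/3+\delta$ of it.

*Proof:* Take $N=k+1$ with $k\ge1$. Let $x_1=1$ and $x_n=1/k$ for $n\ge2$, so that $f=2$. Define $U_n(r)=(b+2a+ax_n)r$. If user $n$ chooses rate $r$ while the others keep their rates, its payoff is $ar(2x_n-r)$, which is largest at $r=x_n$. Thus $\boldsymbol{x}$ is a Nash equilibrium. Its surplus is

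$$2(b+2a)+a\sum_nx_n^2-C(2)=a\left(3+\frac1k\right).$$

Giving rate 3 to user 1 and nothing to the others yields surplus $3(b+3a)-C(3)=9a/2$. The equilibrium therefore attains at most a fraction $2/3+2/(9k)$ of the maximum. Choose $k\ge 2/(9\delta)$. $\square$

## III. GENERAL NETWORKS

We now turn to the network model of [1]. There are finitely many links $j$, users $n$, and paths $q$. A path is a set of links and belongs to exactly one user, although different paths may consist of the same links. We write $j\in q$ if path $q$ contains link $j$, and $q\in n$ if path $q$ belongs to user $n$. Link $j$ has price function $p_j(f)=a_jf+b_j$ and cost function $C_j$, as in Assumption 2.

User $n$ chooses a vector of path rates $\boldsymbol{y}_n=(y_q,\ q\in n)\ge0$. The composite vector $\boldsymbol{y}$ determines the total rate of user $n$, its rate on link $j$, and the total rate on link $j$:

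$$d_n=\sum_{q\in n}y_q,\qquad d_{jn}=\sum_{q\in n:\,j\in q}y_q,\qquad f_j=\sum_nd_{jn}.$$

For a second vector $\overline{\boldsymbol{y}}$, we denote these quantities by $\overline{d}_n$, $\overline{d}_{jn}$, and $\overline{f}_j$. The payoff to user $n$ is

$$U_n(d_n)-\sum_{q\in n}y_q\sum_{j\in q}p_j(f_j)=U_n(d_n)-\sum_jd_{jn}\,p_j(f_j). \tag{5}$$

The vector $\boldsymbol{y}$ is a *Nash equilibrium* if no user $n$ can increase (5) by replacing $\boldsymbol{y}_n$ with another nonnegative vector. The aggregate surplus is

$$S(\boldsymbol{y})=\sum_nU_n(d_n)-\sum_jC_j(f_j).$$

The following statement contains both Theorem 3 and Theorem 7 of [1].

*Theorem 3:* Suppose that Assumption 1 holds, and that every link satisfies Assumption 2. If $\boldsymbol{y}$ is any Nash equilibrium and $\overline{\boldsymbol{y}}\ge0$ is any vector of path rates, in particular one that maximizes aggregate surplus, then

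$$S(\boldsymbol{y})\ge\tfrac23\,S(\overline{\boldsymbol{y}}). \tag{6}$$

The constant 2/3 cannot be increased, even for linear utilities and a single link with any prescribed $a>0$ and $b\ge0$.

*Proof:* Fix a user $n$ and $t\in(0,1]$. Let this user alone deviate to

$$(1-t)\,\boldsymbol{y}_n+\tfrac23t\,\overline{\boldsymbol{y}}_n .$$

This is the convex combination of $\boldsymbol{y}_n$, $\overline{\boldsymbol{y}}_n$, and $\boldsymbol{0}$ with weights $1-t$, $2t/3$, and $t/3$. By Assumption 1, the change in the user's utility is at least $t\bigl(\tfrac23U_n(\overline{d}_n)-U_n(d_n)\bigr)$. The change in its payment to link $j$ is given by (1), with $x_n=d_{jn}$ and $h=t\bigl(\tfrac23\overline{d}_{jn}-d_{jn}\bigr)$. At a Nash equilibrium, the change in utility cannot exceed the total change in payment. Dividing by $t$ and letting $t\downarrow0$ gives

$$\tfrac23U_n(\overline{d}_n)-U_n(d_n)\le\sum_j\bigl(p_j(f_j)+a_jd_{jn}\bigr)\left(\tfrac23\overline{d}_{jn}-d_{jn}\right). \tag{7}$$

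Sum (7) over the users, and apply Lemma 1 at each link $j$, with $x_n=d_{jn}$ and $\overline{x}_n=\overline{d}_{jn}$:

$$\sum_n\left(\tfrac23U_n(\overline{d}_n)-U_n(d_n)\right)\le\sum_j\left(\tfrac23C_j(\overline{f}_j)-C_j(f_j)\right).$$

Rearranging gives (6). Tightness is Proposition 2. $\square$

The network adds no difficulty because Lemma 1 holds for *arbitrary* nonnegative vectors. The rates on a given link need not be an equilibrium or an optimum of any single-link problem. There is therefore no need to decouple the game, which was the purpose of the max-flow construction and the second linearization in [1].

## IV. CONCLUSION

For affine marginal costs, and concave utilities that are nonnegative at zero, the 2/3 efficiency bound of Johari and Tsitsiklis follows from one deviation per user and one elementary inequality per link.

The proof also accounts for the shape of their worst case. Inequality (3) is an equality when the equilibrium load is two thirds of the efficient load. The inequalities in (4) are equalities when one user holds the whole efficient allocation and every user's equilibrium rate is one third of its efficient rate. In the example of Proposition 2, with $\overline{\boldsymbol{x}}=(3,0,\ldots,0)$, only the $k$ small users violate these conditions. Their total slack is $a/k$, which vanishes as $k$ grows.
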